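# The exact range of step sizes for a parallel hybrid extragradient method for pseudomonotone equilibrium problems and a nonexpansive semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel hybrid extragradient method of Thuy, Wen, Yao and Hai for a consistent system of pseudomonotone equilibrium problems and a nonexpansive semigroup in a Hilbert space. The bifunctions are weakly upper semicontinuous in the first variable, convex and lower semicontinuous in the second, and of Lipschitz type with constants $c_1,c_2$. Convergence was known for step sizes $\lambda<\min\{1/(2c_1),1/(2c_2)\}$. We prove that the method converges strongly for all such problems if and only if $2\lambda c_1\le1$ and $4\lambda^2c_1c_2<1$. For $c_1<c_2$ this enlarges the known range by the factor $\sqrt{c_2/c_1}$. Outside the new range the method can fail in the plane. Monotone bifunctions and unknown constants are also discussed.

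## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given bifunctions $f_1,\dots,f_N$ and a nonexpansive semigroup $\{T(s):s\ge0\}$ on $C$, we consider the problem of finding $x^*\in C$ such that

$$f_i(x^*,y)\ge0\quad\forall y\in C,\ i=1,\dots,N,\qquad T(s)x^*=x^*\quad\forall s\ge0.\tag{1.1}$$

Each inequality in (1.1) is an equilibrium problem in the sense of Blum and Oettli [2], a model which covers convex minimization, variational inequalities and Nash games. A usual assumption in its numerical treatment is Mastroeni's Lipschitz-type condition [8]

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{1.2}$$

Under this condition a pseudomonotone problem can be solved by the extragradient method [3, 7, 10]

$$\begin{cases}y_n=\operatorname{argmin}\{\lambda f(x_n,w)+\frac12\|w-x_n\|^2:w\in C\},\\[2pt] x_{n+1}=\operatorname{argmin}\{\lambda f(y_n,w)+\frac12\|w-x_n\|^2:w\in C\}.\end{cases}\tag{1.3}$$

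The analysis of Quoc, Muu and Nguyen [10] requires

$$0<\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\}.\tag{1.4}$$

Strong convergence is obtained by adding the hybrid projection of Haugazeau [4], which Nakajo and Takahashi [9] applied to semigroups. Hieu, Muu and Anh [5] developed parallel methods of this kind for finitely many bifunctions and nonexpansive mappings. Thuy, Wen, Yao and Hai [12, Theorem 1] proved strong convergence of such a method for (1.1). Both papers assume (1.4). Self-adaptive rules such as that of [6] need no knowledge of $c_1,c_2$, but the step size they guarantee is again a fraction of the bound (1.4). To our knowledge, no larger range has been established for these iterations under (1.2) alone.

In this article we show that the exact condition for the algorithm of [12] is

$$2\lambda c_1\le1\qquad\text{and}\qquad4\lambda^2c_1c_2<1.\tag{1.5}$$

Under the standing assumptions of Sections 2 and 3, condition (1.5) gives strong convergence to the solution nearest to the starting point (Theorem 1). If (1.5) is violated, then for any number of bifunctions and any admissible choice of the other parameters, the algorithm fails on some problem in $\mathbb R^2$ with the given constants (Theorem 2). The two constants therefore play different roles:

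- For $c_1<c_2$, the bound $1/(2c_2)$ is replaced by $1/(2\sqrt{c_1c_2})$.
- For $c_1=c_2$, the range (1.4) is already exact.
- For $c_1>c_2$, the endpoint $1/(2c_1)$ can be added, but no larger step can, however small $c_2$ is.

For a Lipschitz variational inequality the two constants can be balanced, and one recovers the classical bound. For general bifunctions this is impossible. In Example 1 our theorem allows every $\lambda>0$, whereas (1.4) forces $\lambda<4$ for every valid pair of constants.

The sufficiency proof applies (1.2) at intermediate points of two segments and then uses convexity. The main part of the necessity proof is the construction of a pseudomonotone bifunction for which an extragradient step moves away from the solution.

Section 2 contains the assumptions and some known lemmas. The algorithm is stated in Section 3, and the two theorems are proved in Section 4. Section 5 gives corollaries and an example.

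## 2. PRELIMINARIES

We write $x_n\rightharpoonup x$ for weak convergence and put $t_+=\max\{t,0\}$. The projection $P_Kx$ of $x$ onto a nonempty closed convex set $K$ is the point of $K$ characterized by

$$\langle x-P_Kx,P_Kx-w\rangle\ge0\quad\forall w\in K.\tag{2.1}$$

A *nonexpansive semigroup* on $C$ is a family of nonexpansive maps $T(s):C\to C$, $s\ge0$, such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $s\mapsto T(s)x$ is continuous. Its set $\mathcal F$ of common fixed points is closed and convex.

**Lemma 1** (see [1]). *If $S:C\to C$ is nonexpansive, $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $Sv=v$.*

**Lemma 2** ([11]). *Let $\{T(s)\}$ be a nonexpansive semigroup on a nonempty bounded closed convex set $K\subset H$, and put $M_sx=\frac1s\int_0^sT(t)x\,dt$. Then, for each $h\ge0$,*

$$\lim_{s\to\infty}\sup_{x\in K}\|T(h)M_sx-M_sx\|=0.$$

The hybrid iterates may leave $C$, so we let the first argument of a bifunction range over $H$. For $f:H\times C\to\mathbb R$ put

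$$\Delta_f(x,y,z)=f(x,z)-f(x,y)-f(y,z).$$

We use the following conditions.

**(C1)** If $x,y\in C$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

**(C2)** There are $c_1,c_2>0$ such that (1.2) holds for all $x\in H$ and $y,z\in C$.

**(C3)** For each $y\in C$, the function $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

**(C4)** For each $x\in H$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and $f(x,x)=0$ for $x\in C$.

The larger domain is no restriction. A bifunction with these properties on $C\times C$ keeps them, with the same constants, under the extension

$$f(x,y):=f(P_Cx,y),\tag{2.2}$$

because $\|P_Cx-y\|\le\|x-y\|$ for $y\in C$. In particular, the bifunctions of [12], which are jointly weakly continuous and subdifferentiable in the second variable, are covered. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$.

The next fact is standard. We include the proof because (C3) is weaker than joint weak continuity.

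**Lemma 3.** *Under (C1), (C3) and (C4), the set $\operatorname{Sol}(C,f)=\{p\in C:f(p,w)\ge0\ \forall w\in C\}$ equals $\{p\in C:f(w,p)\le0\ \forall w\in C\}$. Hence it is closed and convex.*

*Proof.* One inclusion is (C1). Let $p$ belong to the second set, let $w\in C$, and put $w_t=p+t(w-p)$ for $t\in(0,1]$. Then

$$0=f(w_t,w_t)\le(1-t)f(w_t,p)+tf(w_t,w)\le tf(w_t,w).$$

Dividing by $t$ and letting $t\to0$, we get $f(p,w)\ge0$ from (C3). The second set is closed and convex by (C4). ∎

**Lemma 4** (see [1]). *Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, $x\in H$ and $\lambda>0$. Then $\lambda\varphi+\frac12\|\cdot-x\|^2$ has a unique minimizer $y$ on $C$, and*

$$\langle x-y,w-y\rangle\le\lambda\big(\varphi(w)-\varphi(y)\big)\quad\forall w\in C.$$

## 3. MAIN RESULTS

From now on each $f_i$ satisfies (C1)–(C4), with constants $c_{1i},c_{2i}$, and

$$\Omega=\mathcal F\cap\bigcap_{i=1}^N\operatorname{Sol}(C,f_i)\ne\emptyset.$$

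By Lemma 3, $\Omega$ is closed and convex. We allow each bifunction its own step size. For $\lambda_1=\dots=\lambda_N$ the following scheme is Algorithm 1 of [12].

**Algorithm 1.** Choose $x_0\in C$, step sizes $\lambda_i>0$, numbers $\mu_n\in[a,1]$ with $a\in(0,1)$, and numbers $s_n>0$ with $s_n\to\infty$. For $n=0,1,\dots$ perform two steps.

*Step 1.* For $i=1,\dots,N$ compute in parallel

$$y_n^i=\operatorname{argmin}\{\lambda_if_i(x_n,w)+\tfrac12\|w-x_n\|^2:w\in C\},$$

$$z_n^i=\operatorname{argmin}\{\lambda_if_i(y_n^i,w)+\tfrac12\|w-x_n\|^2:w\in C\}.$$

Let $i_n$ maximize $\|z_n^i-x_n\|$, and put $z_n=z_n^{i_n}$.

*Step 2.* With $T_nz=\frac1{s_n}\int_0^{s_n}T(s)z\,ds$, compute

$$\begin{aligned}u_n&=(1-\mu_n)x_n+\mu_nT_nz_n,\\ H_n&=\{w\in H:\|u_n-w\|\le\|x_n-w\|\},\\ W_n&=\{w\in H:\langle x_n-w,x_0-x_n\rangle\ge0\},\\ x_{n+1}&=P_{H_n\cap W_n}x_0.\end{aligned}$$

We say that the algorithm *breaks down* if some $H_n\cap W_n$ is empty. In the next section we prove that the condition

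$$2\lambda_ic_{1i}\le1,\qquad4\lambda_i^2c_{1i}c_{2i}<1,\qquad i=1,\dots,N,\tag{3.1}$$

ensures convergence, and that it is exact for a common step size and common constants.

## 4. CONVERGENCE RESULTS

We first study one extragradient step. For a bifunction $f$, a point $x\in H$ and $\lambda>0$, put

$$\begin{aligned}y&=\operatorname{argmin}\{\lambda f(x,w)+\tfrac12\|w-x\|^2:w\in C\},\\ z&=\operatorname{argmin}\{\lambda f(y,w)+\tfrac12\|w-x\|^2:w\in C\},\\ \delta&=\langle x-y,z-y\rangle-\lambda f(y,z).\end{aligned}\tag{4.1}$$

Parts (a) and (b) of the next lemma, with $t=1$, give the classical estimate of [10]. The freedom in $t$ enlarges the range of steps, and part (c) handles the endpoint.

**Lemma 5.** *Let $f$ satisfy (C1)–(C4), and let $t\in(0,1]$.*

(a) *For all $w\in C$,*

$$2\lambda f(y,w)\ge\|z-w\|^2-\|x-w\|^2+\|x-y\|^2+\|y-z\|^2-2\delta.$$

(b) *We have*

$$\delta\le\lambda\Big(\frac{c_1}t\|x-y\|^2+c_2t\|y-z\|^2\Big).$$

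(c) *For all $p\in\operatorname{Sol}(C,f)$,*

$$\|x-z\|^2\le\|x-p\|^2-\|z-p\|^2+2\lambda\Big(\frac{c_1}t\|y-z\|^2+c_2t\|z-p\|^2\Big).$$

*Proof.* (a) Lemma 4, applied to $z$, gives

$$\lambda f(y,w)\ge\langle x-z,w-z\rangle+\langle x-y,z-y\rangle-\delta.$$

Expand both inner products by the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$.

(b) Put $v=y+t(z-y)\in C$. By Lemma 4 applied to $y$, and by (C2) for the triple $(x,y,v)$,

$$\begin{aligned}t\langle x-y,z-y\rangle&\le\lambda\big(f(x,v)-f(x,y)\big)\\&\le\lambda\big(f(y,v)+c_1\|x-y\|^2+c_2t^2\|y-z\|^2\big).\end{aligned}$$

By (C4), $f(y,v)\le tf(y,z)$. Division by $t$ gives (b).

(c) Put $v=z+t(p-z)\in C$. By Lemma 4 applied to $z$, and by (C2) for $(y,z,v)$,

$$\begin{aligned}t\langle x-z,p-z\rangle&\le\lambda\big(f(y,v)-f(y,z)\big)\\&\le\lambda\big(f(z,v)+c_1\|y-z\|^2+c_2t^2\|z-p\|^2\big).\end{aligned}$$

Here $f(z,v)\le tf(z,p)\le0$. It remains to use

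$$\|x-z\|^2=\|x-p\|^2-\|z-p\|^2+2\langle x-z,p-z\rangle.\qquad∎$$

If (1.5) holds, we may take $t=2\lambda c_1$ in (b). This gives

$$2\delta\le\|x-y\|^2+(1-\kappa)\|y-z\|^2\tag{4.2}$$

for every $\kappa$ with $0<\kappa\le1-4\lambda^2c_1c_2$.

**Lemma 6.** *Let $f$ satisfy (C1)–(C4), and let $p\in\operatorname{Sol}(C,f)$ and $\lambda,\kappa>0$.*

(a) *If (4.2) holds, then $\|z-p\|^2\le\|x-p\|^2-\kappa\|y-z\|^2$.*

(b) *Let $\{x_n\}$ be bounded, and suppose that the quantities $y_n,z_n,\delta_n$ obtained from $x_n$ by (4.1) satisfy (4.2). If $\|x_n-p\|^2-\|z_n-p\|^2\to0$, then $x_n-z_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $\operatorname{Sol}(C,f)$.*

*Proof.* Lemma 5(a) and (4.2) yield

$$2\lambda f(y,w)\ge\|z-w\|^2-\|x-w\|^2+\kappa\|y-z\|^2\quad\forall w\in C.\tag{4.3}$$

Since $f(y,p)\le0$, part (a) follows.

In (b), part (a) shows that $\{z_n\}$ is bounded and that $y_n-z_n\to0$. By Lemma 5(c),

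$$\limsup_{n\to\infty}\|x_n-z_n\|^2\le2\lambda c_2t\sup_n\|z_n-p\|^2\quad\forall t\in(0,1].$$

Hence $x_n-z_n\to0$. If $x_{n_k}\rightharpoonup v$, then $y_{n_k}\rightharpoonup v$, so $v\in C$. For each fixed $w\in C$, the right side of (4.3) tends to zero along the sequence. Therefore (C3) gives $f(v,w)\ge0$. ∎

**Theorem 1.** *Let $f_1,\dots,f_N$ satisfy (C1)–(C4), let $\{T(s)\}$ be a nonexpansive semigroup on $C$, and let $\Omega\ne\emptyset$. If (3.1) holds, then Algorithm 1 does not break down, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $p^*=P_\Omega x_0$.*

*Proof.* By (3.1), all extragradient steps satisfy (4.2) with a common $\kappa>0$. With Lemma 6 available, we can follow the usual scheme for hybrid methods [9, 12].

**Step 1.** *We have $\Omega\subset H_n\cap W_n$ for all $n$.*

Let $p\in\Omega$. The map $T_n:C\to C$ is nonexpansive and fixes $p$. By convexity and Lemma 6(a),

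$$\|u_n-p\|^2\le\|x_n-p\|^2-\mu_n\big(\|x_n-p\|^2-\|z_n-p\|^2\big)\le\|x_n-p\|^2.\tag{4.4}$$

Thus $\Omega\subset H_n$ whenever $x_n$ is defined. We have $W_0=H$. If $\Omega\subset W_n$, then $x_{n+1}$ is defined, and (2.1) gives $\Omega\subset W_{n+1}$. The claim follows by induction.

**Step 2.** *We have $x_n-u_n\to0$, and $x_n-z_n^i\to0$ for each $i$.*

By the definition of $W_n$,

$$\|x_n-x_0\|^2+\|w-x_n\|^2\le\|w-x_0\|^2\quad\forall w\in W_n.\tag{4.5}$$

Taking $w=p^*$ and $w=x_{n+1}$, we see that $\|x_n-x_0\|$ is bounded and nondecreasing, and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in H_n$,

$$\|u_n-x_n\|\le2\|x_{n+1}-x_n\|\to0.$$

Now (4.4) and $\mu_n\ge a$ imply $\|x_n-p^*\|^2-\|z_n-p^*\|^2\to0$. Apply Lemma 6(b) along each of the sets $\{n:i_n=i\}$ that is infinite. We obtain $x_n-z_n\to0$, and the choice of $i_n$ gives $x_n-z_n^i\to0$ for every $i$.

**Step 3.** *Every weak cluster point $v$ of $\{x_n\}$ lies in $\Omega$.*

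By Step 2, Lemma 6(b) applies to each $f_i$ along the whole sequence. Hence $v\in\operatorname{Sol}(C,f_i)$ for all $i$.

Put $v_n=T_nz_n$. Then $\|v_n-x_n\|\le\|u_n-x_n\|/a\to0$. For large $R$, the set $\{w\in C:\|w-p^*\|\le R\}$ contains all $z_n$, and it is invariant under the semigroup. Lemma 2 on this set gives $T(h)v_n-v_n\to0$ for every $h\ge0$. By Lemma 1, $v\in\mathcal F$.

**Step 4.** *The convergence is strong.*

The bounded sequence $\{x_n\}$ has a weak cluster point $v$. By Step 3,

$$\|p^*-x_0\|\le\|v-x_0\|\le\lim_{n\to\infty}\|x_n-x_0\|.$$

Hence (4.5) with $w=p^*$ gives $x_n\to p^*$. By Step 2, also $u_n\to p^*$. ∎

We now prove the converse. The bifunctions constructed below are jointly continuous and subdifferentiable in the second variable, so they also satisfy the stronger assumptions of [12].

**Theorem 2.** *Let $c_1,c_2,\lambda>0$ violate (1.5). Let $N\ge1$, and let $\{\mu_n\}$ and $\{s_n\}$ be any sequences allowed in Algorithm 1. Then there exist a closed convex set $C\subset H=\mathbb R^2$, a bifunction $f=f_1=\dots=f_N$ satisfying (C1)–(C4) with constants $c_1,c_2$, a nonexpansive semigroup on $C$, and $x_0\in C$, such that $\Omega=\{0\}$ and Algorithm 1 with $\lambda_i=\lambda$ either breaks down or satisfies $\liminf_n\|x_n\|>0$.*

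*Proof.* **Step 1.** *The case $4\lambda^2c_1c_2\ge1$.*

Here the classical example for variational inequalities suffices. Take $C=\mathbb R^2$, $T(s)=I$ and $f(x,y)=\lambda^{-1}\langle x,y-x\rangle$. This bifunction is monotone, $\Omega=\{0\}$, and

$$\Delta_f(x,y,z)=\lambda^{-1}\langle x-y,z-y\rangle\le2\sqrt{c_1c_2}\,\|x-y\|\|y-z\|,$$

which implies (C2). For any $x_0\ne0$ we get $y_0^i=0$ and $z_0=u_0=x_0$. Thus $x_n=x_0$ for all $n$.

In the rest of the proof $2\lambda c_1>1$. The algorithm depends on $f$ and $\lambda$ only through $\lambda f$, so we may assume that $\lambda=1$ and $c_1>1/2$.

**Step 2.** *Construction of $C$ and $f$.*

Choose $c$ and $k$ with $\frac12<c<\min\{1,c_1\}$ and $1<k<\sqrt{2c}$. Put

$$d=\frac{k-1}2,\qquad b=\frac{cd}8,$$

so that $0<b<d<1$. Choose $\varepsilon\in(0,1/8)$ so small that

$$c\Big(1+\varepsilon+\frac\varepsilon b\Big)\le c_1,\qquad\frac{c\varepsilon}b\le c_2.\tag{4.6}$$

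Let $\xi,\eta$ be the coordinate functions on $\mathbb R^2$, and put $\tau=\varepsilon\xi$ and $\sigma=\tau+d$. Let $C$ be the circular sector

$$C=\{x:\ \xi(x)\ge0,\ \ \eta(x)\ge-b\tau(x),\ \ \|x\|\le4/\varepsilon\}.$$

Define the functions

$$g=\frac{(-\eta)_+}b,\qquad\psi=8\max\Big\{\eta,\frac7d(\eta-\sigma)\Big\},\qquad h=(\psi-40)_+,\qquad m=(c\sigma-h)_+.$$

The first three are convex. On $C$ we have

$$0\le g\le\tau\le4,\qquad0<\sigma\le5,\qquad0\le m\le c\sigma\le5,\tag{4.7}$$

$$\eta\le0\ \Longrightarrow\ \psi=8\eta,\ \ h=0,\ \ m=c\sigma,\tag{4.8}$$

$$h>0\ \Longrightarrow\ \eta>\sigma,\ \ g=0.\tag{4.9}$$

To see (4.9), note that $\psi>40$ forces $\eta>5\ge\sigma$ or $\eta-\sigma>0$.

For $x,y\in C$ set

$$\begin{aligned}f(x,y)={}&\psi(y)-\psi(x)+m(x)\big(g(y)-g(x)\big)\\&-cg(x)\big(\tau(y)-\tau(x)\big)+4\big(h(y)-h(x)\big)_+,\end{aligned}\tag{4.10}$$

and extend $f$ by (2.2). Then $f$ is continuous, $f(x,x)=0$ on $C$, and each $f(x,\cdot)$ is the restriction of a finite convex function on $\mathbb R^2$. Thus (C3) and (C4) hold. By (4.8) we have $mg=c\sigma g$ on $C$, so for $x,y\in C$,

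$$f(x,y)=\psi(y)-\psi(x)+m(x)g(y)-c\sigma(y)g(x)+4\big(h(y)-h(x)\big)_+.\tag{4.11}$$

**Step 3.** *The bifunction satisfies (C1).*

Let $x,y\in C$. If $h(x)=h(y)=0$, then $m=c\sigma$ at both points. If $h(x)=h(y)>0$, then $g=0$ at both points. In either case (4.11) gives $f(x,y)+f(y,x)=0$.

Suppose that $h(x)>h(y)$. Then $g(x)=0$ and $\psi(x)>\max\{40,\psi(y)\}$, and

$$f(x,y)=\psi(y)-\psi(x)+m(x)g(y).$$

This is negative if $g(y)=0$. If $g(y)>0$, then $\psi(y)\le0$ by (4.8), and $f(x,y)<-40+20<0$ by (4.7).

Thus, for every pair of points, either $f(x,y)+f(y,x)=0$ or one of the two values is negative. This implies (C1).

**Step 4.** *The bifunction satisfies (C2).*

Let $x,y,z\in C$. From (4.10),

$$\Delta_f(x,y,z)=\big(m(x)-m(y)\big)\big(g(z)-g(y)\big)-c\big(g(x)-g(y)\big)\big(\tau(z)-\tau(y)\big)+4B,$$

where

$$B=\big(h(z)-h(x)\big)_+-\big(h(y)-h(x)\big)_+-\big(h(z)-h(y)\big)_+\le0.$$

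Put

$$\tilde m=\big(c\sigma(x)-h(y)\big)_+,\qquad R=\big(m(x)-\tilde m\big)\big(g(z)-g(y)\big).$$

We have $|\tilde m-m(y)|\le c\varepsilon\|x-y\|$, and $g$ and $\tau$ are Lipschitz with constants $1/b$ and $\varepsilon$. Therefore

$$\Delta_f(x,y,z)\le R+4B+\frac{2c\varepsilon}b\|x-y\|\|y-z\|.\tag{4.12}$$

We claim that $R+4B\le c(1+\varepsilon)\|x-y\|^2$. This is clear if $g(z)=g(y)$.

If $g(z)>g(y)$, then $h(z)=0$, so $B=-(h(y)-h(x))_+$. Moreover $m(x)-\tilde m\le(h(y)-h(x))_+$ and $g(z)-g(y)\le4$. Hence $R+4B\le0$.

If $g(z)<g(y)$, then $\eta(y)<0$, $h(y)=0$ and $\tilde m=c\sigma(x)$. When $h(x)=0$, we get $R=0$. When $h(x)>0$, (4.9) gives $\sigma(x)<\eta(x)<\|x-y\|$, and so

$$R\le c\sigma(x)g(y)\le c\sigma(x)\tau(y)\le c\sigma(x)\big(\sigma(x)+\varepsilon\|x-y\|\big)\le c(1+\varepsilon)\|x-y\|^2.$$

This proves the claim. Now (C2) follows from (4.12), (4.6) and the inequality $2\|x-y\|\|y-z\|\le\|x-y\|^2+\|y-z\|^2$.

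**Step 5.** *Computation of one extragradient step.*

Consider the open set

$$U=\{x\in\operatorname{int}C:\ \psi(x)>45,\ \tau(x)<3,\ \eta(x)<5\}.$$

Let $x\in U$. Then $h(x)>5$, so $m(x)=g(x)=0$ and $\eta(x)>0$. By (4.11) and (4.8),

$$f(x,w)+\psi(x)\ge8\eta(w)\quad\forall w\in C,$$

with equality when $\eta(w)\le0$.

Put $\beta=b\varepsilon$. The minimizer of $8\eta(w)+\frac12\|w-x\|^2$ on the half-plane $\{\eta\ge-\beta\xi\}\supset C$ is the projection of $x-(0,8)$ onto that half-plane. Since $8-\eta(x)>3>\beta\xi(x)$, this projection is

$$y=(\xi_y,-\beta\xi_y),\qquad\xi_y=\frac{\xi(x)+\beta(8-\eta(x))}{1+\beta^2}\ge\xi(x).\tag{4.13}$$

We have $\|y\|\le\|x-(0,8)\|\le3/\varepsilon+8<4/\varepsilon$, so $y\in C$. As $\eta(y)\le0$, the lower bound above is attained at $y$. Hence $y$ is the first point in (4.1). Note that $g(y)=\tau(y)\ge\tau(x)$.

Next, $m(y)=c\sigma(y)\ge cd=8b$. Thus (4.11) gives

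$$f(y,w)+\psi(y)\ge8\,\eta(w)_+-c\tau(y)\sigma(w)\quad\forall w\in C,$$

with equality when $\eta(w)=0$. Since $0<\eta(x)<8$, the sum of the right side and $\frac12\|w-x\|^2$ is minimized over $\mathbb R^2$ at

$$z=\big(\xi(x)+c\varepsilon\tau(y),\,0\big).\tag{4.14}$$

This point lies in $C$, because $3/\varepsilon+4\varepsilon<4/\varepsilon$. Hence it is the second point in (4.1). By (4.13) and (4.14), $z$ depends continuously on $x\in U$, and

$$\|z\|\ge(1+c\varepsilon^2)\,\xi(x).\tag{4.15}$$

**Step 6.** *Construction of the semigroup.*

Put $x_0=(1/\varepsilon,k)$, $\rho_0=\|x_0\|$ and $e=x_0/\rho_0$. Let $\theta_0$ be the polar angle of $e$. For a parameter $V>0$, let $T(s)$ keep the norm of a point of $C$ and replace its polar angle $\theta$ by

$$\theta_0+\operatorname{sign}(\theta-\theta_0)\big(|\theta-\theta_0|-Vs\big)_+.$$

These maps form a semigroup on $C$ with continuous orbits. The sector $C$ has opening less than $\pi$, and differences of polar angles do not increase. Hence each $T(s)$ is nonexpansive by the law of cosines. Since $T(s)z=\|z\|e$ for $s\ge\pi/V$,

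$$\big\|T_nz-\|z\|e\big\|\le\frac{2\pi\|z\|}{Vs_n}\quad\forall z\in C.\tag{4.16}$$

The set $\mathcal F$ consists of the points $\rho e\in C$ with $\rho\ge0$. For $\rho>0$, (4.11) gives $f(\rho e,0)=-\psi(\rho e)<0$. On the other hand $m(0)=8b$, so $f(0,w)\ge8\,\eta(w)_+\ge0$ for all $w\in C$. Consequently $\Omega=\{0\}$.

**Step 7.** *The algorithm fails for large $V$.*

Let $x=\rho e$ with $\rho_0\le\rho\le2\rho_0$. Then $1\le\tau(x)\le2$, $\eta(x)=k\tau(x)<3$ and $\eta(x)-\sigma(x)\ge d$. Thus $\psi(x)\ge56$ and $x\in U$. Let $\zeta(\rho)$ be the norm of the corresponding point (4.14). By (4.15) and $k^2<2c$,

$$\zeta(\rho)\ge q\rho,\qquad q=\frac{1+c\varepsilon^2}{\sqrt{1+k^2\varepsilon^2}}>1.$$

As long as $\rho_n\le2\rho_0$, define

$$\rho_{n+1}=\rho_n+\frac{\mu_n}2\big(\zeta(\rho_n)-\rho_n\big)\ge\Big(1+\frac{a(q-1)}2\Big)\rho_n.$$

There is a first index $\ell$ with $\rho_\ell>2\rho_0$, and it does not depend on $V$.

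We claim that for each $n\le\ell$ the iterate $x_n$ is defined for large $V$ and tends to $\rho_ne$ as $V\to\infty$. This is true for $n=0$. Assume it for some $n<\ell$. By Step 5 and (4.16), $T_nz_n\to\zeta(\rho_n)e$. Hence

$$u_n\to(2\rho_{n+1}-\rho_n)e\ne\rho_ne.$$

Since

$$H_n=\{w:2\langle w,u_n-x_n\rangle\ge\|u_n\|^2-\|x_n\|^2\},$$

the formula for the projection onto a half-plane shows that $P_{H_n}x_0\to\rho_{n+1}e$. We have $W_0=H$, and for $n\ge1$,

$$\langle x_n-P_{H_n}x_0,\ x_0-x_n\rangle\to(\rho_{n+1}-\rho_n)(\rho_n-\rho_0)>0.$$

So, for large $V$, the point $P_{H_n}x_0$ lies in $W_n$ and therefore equals $x_{n+1}$. The claim is proved.

Fix $V$ so large that $\|x_\ell-x_0\|>\|x_0\|$. Inequality (4.5) uses only the definition of $W_n$, so $\|x_n-x_0\|$ is nondecreasing for as long as the iterates exist. If the algorithm does not break down, then

$$\|x_n\|\ge\|x_\ell-x_0\|-\|x_0\|>0\quad\forall n\ge\ell.\qquad∎$$

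## 5. SPECIAL CASES AND ILLUSTRATIVE EXAMPLES

For monotone bifunctions there is an admissible range which depends only on the product of the two constants.

**Corollary 1.** *Suppose that the $f_i$ are monotone, satisfy (C2)–(C4), and are extended from $C\times C$ by (2.2). If $\Omega\ne\emptyset$ and*

$$0<\lambda_i\le\frac1{7\sqrt{c_{1i}c_{2i}}},\qquad i=1,\dots,N,$$

*then the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 1 converge strongly to $P_\Omega x_0$.*

*Proof.* Omit the index $i$ and put $\gamma=\sqrt{c_1c_2}$. If $c_1\le c_2$, then (1.5) holds. Let $c_1>c_2$, let $x,y,z\in C$, and let $\ell\ge1$ be an integer. For $j=0,\dots,\ell$ put

$$v_j=y+\frac j\ell(x-y),\qquad D_j=f(v_j,z)-f(v_j,y).$$

Add the inequalities (C2) for $(v_j,v_{j-1},z)$ and $(v_{j-1},v_j,y)$. By monotonicity,

$$\begin{aligned}D_j-D_{j-1}&\le\frac{2c_1}{\ell^2}\|x-y\|^2+c_2\big(\|v_{j-1}-z\|^2+\|v_j-y\|^2\big)\\&\le\frac{2c_1+c_2\big(2(j-1)^2+j^2\big)}{\ell^2}\|x-y\|^2+2c_2\|y-z\|^2.\end{aligned}$$

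Since $2(j-1)^2+j^2\le j^3-(j-1)^3$, summation over $j=1,\dots,\ell$ gives

$$\Delta_f(x,y,z)\le\Big(\frac{2c_1}\ell+c_2\ell\Big)\|x-y\|^2+2c_2\ell\|y-z\|^2.$$

Take $\ell=\lceil\sqrt{c_1/c_2}\,\rceil=r\sqrt{c_1/c_2}$, where $1\le r\le2$. The two coefficients are then $(2/r+r)\gamma\le3\gamma$ and $2r\gamma\le4\gamma$. By (2.2), condition (C2) holds with the constants $3\gamma,4\gamma$. For these constants (1.5) reads $6\lambda\gamma\le1$ and $48\lambda^2\gamma^2<1$, and both inequalities follow from $7\lambda\gamma\le1$. Now apply Theorem 1. ∎

The example in Step 1 of Theorem 2 is monotone, so this bound is optimal up to a factor of at most $7/2$. For $c_1>\frac{49}4c_2$ it exceeds $1/(2c_1)$. Hence the monotone and pseudomonotone classes have different admissible step sizes.

Inequality (4.2) can be tested with one value of $f$ and without knowing $c_1,c_2$. Combined with ordinary backtracking, it gives the following result.

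**Corollary 2.** *Let the $f_i$ satisfy (C1)–(C4), and let $\Omega\ne\emptyset$. Fix $\kappa,\omega\in(0,1)$ and arbitrary initial step sizes $\lambda_i^0>0$. Whenever (4.2) fails for $f_i$ in Step 1 of Algorithm 1, replace $\lambda_i$ by $\omega\lambda_i$ and recompute $y_n^i,z_n^i$. Keep the accepted value for the next iteration. Then only finitely many reductions occur, the step sizes satisfy*

$$\lambda_i\ge\min\Big\{\lambda_i^0,\ \frac\omega{2c_{1i}},\ \frac{\omega\sqrt{1-\kappa}}{2\sqrt{c_{1i}c_{2i}}}\Big\},$$

*and $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_\Omega x_0$.*

*Proof.* The test is passed whenever $2\lambda_ic_{1i}\le1$ and $4\lambda_i^2c_{1i}c_{2i}\le1-\kappa$. This proves the first two assertions. The proof of Theorem 1 uses (3.1) only through (4.2), which now holds at every accepted step. The step sizes are eventually constant, so Lemma 6(b) applies to the tails of the sequences. ∎

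The larger range is also valid for the basic extragradient method.

**Corollary 3.** *If $f$ satisfies (C1)–(C4), $\operatorname{Sol}(C,f)\ne\emptyset$, and $\lambda>0$ satisfies (1.5), then the sequence (1.3) converges weakly to a point of $\operatorname{Sol}(C,f)$.*

*Proof.* By Lemma 6(a), $\|x_n-p\|$ is nonincreasing for each solution $p$. By Lemma 6(b), all weak cluster points are solutions. These two properties imply weak convergence [1, Theorem 5.5]. ∎

Finally, we show that Theorem 1 cannot be obtained from (1.4) by a better choice of the constants.

**Example 1.** Let $H=\mathbb R$, $C=[0,1]$, $N=1$, $T(s)=I$ and $\alpha\in(0,1)$. Define

$$f(x,y)=\alpha(y-x)+x(y-x)_++\frac{1-x}2(y-x)_+^2,\qquad x,y\in C,$$

and extend $f$ by (2.2). Conditions (C3) and (C4) are clear. Since $f(x,y)$ has the sign of $y-x$, condition (C1) holds and $\Omega=\{0\}$.

Let $\phi(x,t)$ be the derivative of $f(x,\cdot)$ at $t\ne x$. It equals $\alpha$ for $t<x$ and lies in $[\alpha+x,\alpha+t]$ for $t>x$. Hence

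$$\Delta_f(x,y,z)=\int_y^z\big(\phi(x,t)-\phi(y,t)\big)\,dt\le\tfrac12(z-y)_+^2.$$

So (C2) holds with $c_2=1/2$ and every $c_1>0$. Theorem 1 therefore allows every $\lambda>0$.

On the other hand, $\Delta_f(0,\frac12,1)=\frac1{16}$. Every valid pair of constants thus satisfies $c_1+c_2\ge\frac14$, and (1.4) forces $\lambda<4$.

With $x_0=1$ and $\mu_n=1$, Algorithm 1 becomes

$$y_n=z_n=(x_n-\lambda\alpha)_+,\qquad x_{n+1}=\tfrac12(x_n+z_n).$$

Every step size allowed by (1.4) gives $x_n\ge1-2\alpha n$, so at least $1/(4\alpha)$ iterations are needed to halve the error. The step size $\lambda=1/\alpha$ gives $x_n=2^{-n}$.

## CONCLUSION

For consistent problems satisfying (C1)–(C4) with given constants, the step sizes for which the algorithm of [12] always converges to the nearest solution are exactly those with $2\lambda c_1\le1$ and $4\lambda^2c_1c_2<1$. This range does not depend on the number of bifunctions, on the relaxation parameters in $[a,1]$, or on the averaging times $s_n\to\infty$. The necessity statement concerns this whole class of problems. For $c_1>c_2$ we have not determined the exact range for monotone bifunctions or for the basic method (1.3). Corollaries 1 and 3 give sufficient conditions in these two cases.
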